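\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MAE}{\mathbf{MAE}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}

\title{Splitting a Categorical Feature under Mean Absolute Error\\ in Optimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression tree splits a categorical feature by dividing its categories into two groups. For the Mean Absolute Error (MAE) criterion, Yu, Chen, Xu, Bifet and Read find the best split of $k$ categories with $n$ data points in $O((n+k\log k)\log n)$ time. We give a deterministic $O(n\log k)$ time algorithm and prove that it is optimal for all $2\le k\le n$ in the algebraic computation tree model. The same tight bound holds in expectation for their more general unimodal cost $2$-median problem. If the data are already sorted, both problems can be solved in $O(n+k\log^2k)$ expected time, which is linear for $k\le n/\log^2 n$.
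\end{abstract}

\section{Introduction}

Tree learners in the CART family search for a best binary split at every node and for every feature. A feature with $k$ categories has exponentially many splits. Under squared error it suffices to order the categories by their means \cite{cart}, so $n$ data points are handled in $O(n+k\log k)$ time. MAE is less sensitive to outliers, but Yu et al.\ \cite{yu} showed that no unsupervised numerical encoding can play the role of the mean for this criterion.

They obtained an exact algorithm by reducing the split to the \emph{unimodal cost $2$-median problem} (UC2M), which they solve in $O((n+k\log k)\log n)$ time. To our knowledge this is the best previous bound for both problems. Classical algorithms for medians on a line \cite{ht,gronlund} treat costs that depend only on a distance. Algorithms for single-peaked elections \cite{svx} allow unimodal costs, but read a full table of them, which here has $nk$ entries.

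\paragraph{Our Contributions}
We ask how much time an exact MAE split needs, and how much of it can be saved by sorting the targets in advance. Table~\ref{tab} lists the answers.
\begin{enumerate}
\item We solve the MAE split problem deterministically in $O(n\log k)$ time (Theorem~\ref{thm:mae}) and prove a matching lower bound (Theorem~\ref{thm:lower}). The time drops from $n\log n$ to $n$ for constant $k$, and from $n\log^2n$ to $n\log n$ for $k=\Theta(n)$. For $n^{\Omega(1)}\le k\le n/\log n$, the lower bound shows that the bound of \cite{yu} was already optimal on unsorted data.
\item We solve UC2M in $O(n\log k)$ expected time (Theorem~\ref{thm:rand}), which is also optimal.
\item On presorted input we solve both problems in $O(n+k\log^2k)$ expected time (Theorem~\ref{thm:sorted}). This case is natural in CART, where one sort of the targets serves all features and all nodes.
\end{enumerate}
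Two gaps remain. Our deterministic bound for general UC2M is tight only for $k=O(n/\log n)$, and our presorted bound is up to a factor $\log k$ above the lower bound when $n/\log^2n<k\le n/2$. The results are theoretical, and we have not optimized constants. Those in Theorem~\ref{thm:rand} are large.

\begin{table}[ht]
\centering
\caption{Running times. The previous bound is $O((n+k\log k)\log n)$ in every row.}\label{tab}
\begin{tabular}{lll}
\hline
\textbf{Problem} & \textbf{Upper bound} & \textbf{Lower bound}\\
\hline
MAE split & $O(n\log k)$ deterministic & $\Omega(n\log k)$\\
UC2M & $O(n\log k)$ expected & $\Omega(n\log k)$\\
UC2M & $O(n\log k+k\log^2k)$ deterministic & $\Omega(n\log k)$\\
Either, presorted & $O(n+k\log^2k)$ expected & $\Omega(n+k\log k)$ if $n\ge 2k$\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}

Let $Y_1,\dots,Y_k$ be the nonempty multisets of targets in the $k\ge2$ categories, with $n$ points in total. For a multiset $Y$ put $f_Y(x)=\sum_{y\in Y}|x-y|$, and for a set $S$ of categories put $\MAE(S)=\min_x\sum_{i\in S}f_{Y_i}(x)$. The \emph{MAE split problem} asks for
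\[
\lambda=\min_{\emptyset\ne S\subsetneq\{1,\dots,k\}}\bigl(\MAE(S)+\MAE(S^c)\bigr)
\]
and a split attaining it. Throughout, $\log x$ means $\log_2\max\{x,2\}$.

\paragraph{Piecewise-linear functions}
A piecewise-linear function is continuous. It is given by a nonempty sorted list of breakpoints, its values there, and its two outer slopes. Redundant breakpoints are allowed. A function is \emph{unimodal} if it is nonincreasing up to some point and nondecreasing after it.

\begin{problem}[UC2M \cite{yu}]
Given unimodal piecewise-linear $f_1,\dots,f_k$ with $n$ breakpoints in total, find the minimum and a minimizer of $g(a,b)=\sum_i\min\{f_i(a),f_i(b)\}$ over $\R^2$.
\end{problem}

For $f_i=f_{Y_i}$ we have $\lambda=\min g$ \cite[Lemma 1]{yu}. An optimal split is recovered from a minimizer $(a,b)$ in $O(n)$ time by sending each category to its cheaper center. If this leaves one side empty, every split is optimal. An input is \emph{presorted} if it comes with the sorted order of all $n$ data points or breakpoints.

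\paragraph{Model of computation}
We use the real RAM with arithmetic and comparisons on reals, $O(\log n)$-bit indices, and no rounding of reals to integers. Randomized algorithms are Las Vegas, so they never err. Lower bounds are for algebraic computation trees, and a Las Vegas algorithm is a distribution over correct trees. We use Ben-Or's theorem \cite{benor}: the inputs in $\R^M$ that such a tree accepts within $h$ steps form a set with at most $2^{O(M+h)}$ connected components.

\section{Lower bounds}

We show that one optimal split can certify that two multisets are equal. Let $Y,T$ be multisets of $M$ points in $[0,1]$, and let $D\ge1$. Consider an instance with three parts:
\begin{itemize}
\item an \emph{anchor} $w_0|x+D|$ with $w_0\ge4M$;
\item the functions $|x-y|$ for $y\in Y$ and $M$ copies of $|x-1|$, added up in arbitrary groups;
\item unimodal \emph{test functions} $h_j$, each with a minimizer in $[-D,1]$, whose Lipschitz constants sum to at most $2M$, and which for some constant $C_0$ satisfy
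\begin{equation}\label{eq:test}
\sum_j\min\{h_j(-D),h_j(b)\}\ge C_0+2\sum_{t\in T}\min\{t,b\}
\end{equation}
for all $b$, with equality for $b\in[0,1]$.
\end{itemize}
Put $C=C_0+M+\sum_{t\in T}t$ and $\mu(Y)=\int_0^1f_Y=\frac12\sum_{y\in Y}(y^2+(1-y)^2)$.

\begin{lemma}\label{lem:equal}
$Y=T$ if and only if $\mu(Y)=\mu(T)$ and $\min g\ge C$.
\end{lemma}
\begin{proof}
By unimodality we may take $-D\le a\le b\le1$. Moving $a$ to $-D$ saves $w_0(a+D)$ on the anchor and costs at most $4M(a+D)$ elsewhere, so we may take $a=-D$. Every point of $[0,1]$ is then at least as close to $b$ as to $a$, so the second part contributes $f_Y(b)+M(1-b)$. Since $2\min\{t,b\}=t+b-|b-t|$,
\[
g(-D,b)\ge C+f_Y(b)-f_T(b)\qquad(-D\le b\le1),
\]
with equality on $[0,1]$. Thus $Y=T$ implies $\min g\ge C$. Conversely, $\min g\ge C$ gives $f_Y\ge f_T$ on $[0,1]$. If the integrals agree, then $f_Y=f_T$ there. The right derivative of $f_Y$ at $b$ is $2|\{y\in Y:y\le b\}|-M$, so $Y=T$.
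\end{proof}

\begin{theorem}\label{thm:lower}
For $2\le k\le n$, every deterministic or Las Vegas algorithm needs worst-case expected time
(a) $\Omega(n\log k)$ for the MAE split problem,
(b) $\Omega(n\log k)$ for UC2M, and
(c) $\Omega(n+k\log k)$ for either problem on presorted input, provided $n\ge2k$.
\end{theorem}
\begin{proof}
Reading the input costs $\Omega(n)$, so we may assume $k\ge8$ and ignore additive $O(n)$ terms. Let $q=\lfloor k/8\rfloor$ and $M=qw$, where $w=\lfloor n/(8q)\rfloor$ in (a) and (b), and $w=1$ in (c). In each case we fix one of $Y,T$ and regard the other as a vector of $M$ variables.

(a) Let $D=1$, and fix $T$ to be $w$ copies of each of $q$ distinct points. For each $t\in T$ create two data points at $z_t=(t-D)/2\le0$. We have $\min\{z_t+D,|b-z_t|\}\ge\min\{t,b\}-z_t$, with equality for $b\ge0$, which gives \eqref{eq:test}. Equal points $z_t$ form one category, $Y$ and the $M$ ones form another, and $n-4M$ copies of $-D$ form the anchor. Subdivide these $q+2$ categories until there are $k$. Lemma~\ref{lem:equal} still applies, because subdividing a category of equal points does not change $g$.

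(b) Here each function must come with sorted breakpoints. Let $D=1$, fix $T$ to be $M$ distinct points of $(0,1)$, and let $Y$ consist of $q$ increasing lists of length $w$, each giving one function. Add $M|x-1|$, the anchor, and the single test function $h(x)=2\sum_{t\in T}|\min\{x,t\}|$, which satisfies \eqref{eq:test} with $C_0=0$. There are $q+3$ functions and $2M+3$ breakpoints. If $k\le n/2$, pad with zero functions and redundant breakpoints. If $k>n/2$, use instead the instance of (a) with $k$ singleton categories, and pad it with redundant breakpoints.

(c) Let $D=2M+1$, fix $Y$ to be $M$ distinct points of $(0,1)$, and let $T=(t_1,\dots,t_M)$ vary. For each $j$ create the category $\{z_j-j,z_j+j\}$, where $z_j=(t_j-D)/2\in[-M-\frac12,-M]$. Its cost is $2\max\{j,|x-z_j|\}\ge2|x-z_j|$, with equality at $x=-D$ and for $x\ge0$. So \eqref{eq:test} follows as in (a). Subdivide the anchor of $n-4M$ points to reach $k$ categories. The sorted order of the data does not depend on $T$, so it can be supplied for free.

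In each case the set $W\subset\R^M$ of admissible vectors with $Y=T$ is finite, and $|W|=M!/(w!)^q\ge(q!)^w\ge(q/e)^M$. By Lemma~\ref{lem:equal}, one call to the algorithm and $O(n)$ further operations decide membership in $W$. By Ben-Or's theorem, a correct tree accepts at most $2^{O(M+h)}$ points of $W$ within $h$ steps. Its average time on $W$ is therefore $\Omega(M\log q)-O(M)$, and the same holds for a distribution over correct trees. Finally, $M=\Omega(n)$ in (a) and (b), and $M=\Omega(k)$ in (c).
\end{proof}

\section{Methodology}

We now turn to algorithms. The first step separates the two monotone halves of each function. Let $c_i$ be a breakpoint minimizing $f_i$, and put
\[
\ell_i(x)=f_i(\min\{x,c_i\})-f_i(c_i),\qquad \rho_i(x)=f_i(\max\{x,c_i\})-f_i(c_i).
\]
Both are nonnegative, $\ell_i$ is nonincreasing, and $\rho_i$ is nondecreasing. With $u=\sum_i(f_i(c_i)+\rho_i)$ and $v=\sum_i\ell_i$, define
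\begin{equation}\label{eq:G}
G(a,b)=u(a)+v(b)+\sum_i\min\{\ell_i(a),\rho_i(b)\}.
\end{equation}

\begin{lemma}\label{lem:G}
We have $\min G=\min g$. Every minimizer of $G$ minimizes $g$, and some minimizer of $G$ is a pair of breakpoints.
\end{lemma}
\begin{proof}
Function $i$ contributes $\min\{f_i(a)+\ell_i(b),\,f_i(b)+\rho_i(a)\}$ to $G$, so $G\ge g$. Equality holds for $a\le b$. Indeed, if $a\le c_i\le b$, then $\ell_i(b)=\rho_i(a)=0$. If $c_i\le a\le b$, then $\ell_i(b)=0$ and $f_i(a)\le f_i(b)$. The remaining case is symmetric.

By unimodality, $g$ has a minimizer with both coordinates between the extreme breakpoints. On a product of two gaps between consecutive breakpoints, $g$ is concave and so is minimized at a corner. As $g$ is symmetric, some pair of breakpoints $a\le b$ minimizes it.
\end{proof}

Our recursion needs a slightly more general problem.

\begin{problem}[Grid problem]\label{prob:grid}
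We are given sorted finite sets $A$ of \emph{rows} and $B$ of \emph{columns}, arbitrary tables $u:A\to\R$ and $v:B\to\R$, and $K$ \emph{terms} $(\ell_i,\rho_i)$. Each $\ell_i$ is nonincreasing and piecewise-linear on $[\min A,\max A]$. Its breakpoints include both ends and are given as indices into $A$. Each $\rho_i$ is nondecreasing and is given in the same way on $B$. Minimize \eqref{eq:G} over $A\times B$.
\end{problem}

The \emph{width} of an instance is $m=\max\{|A|,|B|\}$. Its \emph{size} $N$ is $|A|+|B|$ plus the number of breakpoints. By Lemma~\ref{lem:G}, UC2M reduces to an instance of size $O(n)$ with $k$ terms, in which $A=B$ is the set of all breakpoints. Merging the $k$ lists takes $O(n\log k)$ time, and one sweep then tabulates $u$ and $v$. For presorted input to either problem, the reduction takes $O(n)$ time.

\section{Algorithm for Unimodal Cost $2$-Median}

We keep the central idea of Yu et al.\ \cite{yu}: cut the matrix at a row minimum, and pass each function to only one side. We cut in both directions and drop a subproblem as soon as it has no terms. Our three bounds for UC2M come from three choices of how many rows to cut at once.

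\subsection{Properties of the problem}

If $p\ge p'$, then $\min\{p,y\}-\min\{p',y\}$ is nondecreasing in $y$. Applying this to each term gives the \emph{Monge inequality}
\begin{equation}\label{eq:monge}
G(a',b')-G(a',b)\le G(a,b')-G(a,b)\qquad(a\le a',\ b\le b').
\end{equation}
For single-peaked costs this inequality appears in \cite[Lemma 5]{svx}. Let $\beta(a)$ be the smallest column minimizing row $a$. By \eqref{eq:monge}, a column strictly better than all smaller columns in one row remains so in all later rows. Hence $\beta$ is nondecreasing.

Order points coordinatewise. A \emph{chain} is a nondecreasing sequence of points, and a \emph{box} $[z,z']$ is the set of points between its \emph{corners} $z\le z'$. Boxes form a chain if the upper corner of each is at most the lower corner of the next. Monotonicity of $\beta$ gives the following.

\begin{lemma}\label{lem:cut}
For rows $a_1<\dots<a_r$, consider the chain consisting of $(\min A,\min B)$, the points $(a_j,\beta(a_j))$, and $(\max A,\max B)$. One of the $r+1$ boxes between consecutive points contains a minimizer of $G$.
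\end{lemma}

Call term $i$ \emph{left} at $(a,b)$ if $\ell_i(a)\le\rho_i(b)$, and \emph{right} otherwise. Along a chain a term can change only from right to left. It is \emph{undecided} in a box if it is right at the lower corner and left at the upper one. Otherwise it has the same status on the whole box. A term is undecided in at most one box of a chain.

\subsection{Evaluate along a staircase}

A \emph{staircase} is a chain $z_t=(a_t,b_t)$, $t=1,2,\dots$, from $(\min A,\min B)$ to $(\max A,\max B)$ that advances by one row or one column per step. Every chain of distinct grid points extends to a staircase in $O(m)$ time. The \emph{switching time} $\tau_i$ is the first $t$ at which term $i$ is left, or $\infty$ if there is none. Then
\begin{equation}\label{eq:stair}
G(z_t)=u(a_t)+v(b_t)+\sum_{i:\tau_i\le t}\ell_i(a_t)+\sum_{i:\tau_i>t}\rho_i(b_t).
\end{equation}

\begin{lemma}\label{lem:sum}
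Given a chain of $O(m)$ grid points and an interval $I_i$ of times for each term, the sums $\sum_{i:t\in I_i}\ell_i(a_t)$ for all $t$ can be computed in $O(N)$ time. The same holds for $\rho_i(b_t)$.
\end{lemma}
\begin{proof}
Tabulate for each row the first time the chain reaches or passes it. Each affine piece of $\ell_i$ is used during a subinterval of $I_i$, which the table gives in $O(1)$ time. Add its two coefficients to an array at the start of this subinterval, subtract them just after its end, and take prefix sums.
\end{proof}

For a breakpoint $x$ of $\rho_i$, let $\theta_i(x)$ be the least real $a\in[\min A,\max A]$ with $\ell_i(a)\le\rho_i(x)$, or $\infty$ if there is none. This is a mirror image of the $\dagger$ transform of \cite{yu}, and it is nonincreasing in $x$. Let $e(x)$ be the time at which the staircase enters column $x$. Then
\begin{equation}\label{eq:theta}
e(x)<\tau_i\iff a_{e(x)}<\theta_i(x).
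\end{equation}

\begin{lemma}\label{lem:switch}
After $O(N)$ preprocessing, the switching times of any staircase can be found in $O(m+K\log m)$ time.
\end{lemma}
\begin{proof}
Precompute all $\theta_i(x)$ by merging the breakpoint values of $\ell_i$ and $\rho_i$. Given the staircase, tabulate $e$. By \eqref{eq:theta}, a binary search finds the last breakpoint $x$ of $\rho_i$ with $e(x)<\tau_i$. If there is none, then $\tau_i=1$. Otherwise we obtain a range of times that contains the last time the term is right, and on which $\rho_i$ is a known affine function. The analogous thresholds for rows give such a range for $\ell_i$. On the intersection of the two ranges a status test takes $O(1)$ time, so a third binary search finds $\tau_i$.
\end{proof}

By \eqref{eq:stair}, we can therefore evaluate $G$ on any chain in $O(N+K\log m)$ time.

\subsection{Divide-and-conquer}

Suppose we know $\beta$ on some \emph{pivot} rows. We turn each box of Lemma~\ref{lem:cut} into an instance with the same values of $G$. Terms that are left on the whole box are added to its table $u$, and terms that are right on the whole box are added to $v$. Undecided terms are clipped to the box and kept.

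To do this, compute the switching times of one staircase through all corners. They give, for each term, the initial boxes where it is right and the final boxes where it is left. List the portions of the staircase box by box, repeating shared corners. Each portion visits every row and column of its box, so Lemma~\ref{lem:sum} yields all new tables. Apart from the switching times, this \emph{cut} takes $O(N)$ time.

A \emph{round with step $s$} acts on every current instance. It first cuts at the rows numbered $s,2s,\dots$. It then cuts each resulting instance in the same way by columns, using the reflection $(a,b)\mapsto(-b,-a)$, which preserves the form of Problem~\ref{prob:grid}. Any instance without terms is solved at once, in linear time, by minimizing $u$ and $v$ separately. The remaining instances have width at most $s+1$. After the last round we solve each of them by brute force in $O(Km^2)$ time, and return the best point found.

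Let $m_d$ bound the widths after $d$ rounds, with $m_0=n$. The current boxes form a chain, and each term belongs to at most one of them. So there are at most $k$ boxes, and consecutive ones share at most one row and one column. A clipped function has only its original breakpoints and two ends, and it has at most $m_d$ breakpoints. The total size of the current instances is thus
\begin{equation}\label{eq:size}
O(\min\{n,\,km_d\}).
\end{equation}
We will also use $k\log^2n=O(n+k\log^2k)$, which follows from $k\log^2(n/k)=O(n)$.

\begin{theorem}\label{thm:det}
UC2M can be solved deterministically in $O(n\log k+k\log^2k)$ time.
\end{theorem}
\begin{proof}
Use step $\lceil m_d/2\rceil$ until the width is at most $3$. Then $m_d\le n/2^d+3$, and there are $O(\log n)$ rounds. Each cut has at most two pivot rows, and each row is a chain, so we evaluate it in full. By \eqref{eq:size}, a round costs $O(\min\{n,km_d\}+k\log n)$. The sum is $O(n\log k+k\log^2n)$.
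\end{proof}

\subsection{Find the minimum over many rows}

The $k\log^2k$ term arises because each of $O(\log n)$ rounds performs a binary search for every term. We remove it by cutting at polynomially many rows in one round. To find their minima we sample columns and keep only those that beat the sample. This is Clarkson's method for linear programming \cite{clarkson}; randomized matrix searching also appears in \cite{rv}. What makes it fast here is that the filter needs only two chains.

In each row, order the columns by their value of $G$, breaking ties in favor of the smaller column.

\begin{lemma}\label{lem:filter}
Let $a_1<\dots<a_r$ be rows, and let $C\subseteq B$ contain every $\beta(a_j)$. Draw $q$ columns of $C$ uniformly and independently, and let $b_j$ be the best sampled column in row $a_j$. Given all $b_j$ and $G(a_j,b_j)$, we can compute in $O(N+K\log m)$ time a set $C'\subseteq C$ that contains every $\beta(a_j)$ and has expected size at most $r+r|C|/q$.
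\end{lemma}
\begin{proof}
Let $C'$ consist of the $b_j$ and all $c\in C$ that precede $b_j$ in row $a_j$ for some $j$. It contains every $\beta(a_j)$. In one row, the expected number of columns preceding all samples is $\sum_{t=1}^{|C|}(1-t/|C|)^q\le|C|/q$. This proves the size bound.

By \eqref{eq:monge}, $b_1\le\dots\le b_r$. Take $c\in C$ different from all of them, and let $j=j(c)$ be the number of indices $t$ with $b_t<c$. If $c$ precedes $b_t$ in row $a_t$ for some $t\le j$, then $G(a_t,c)<G(a_t,b_t)\le G(a_t,b_j)$, and \eqref{eq:monge} gives $G(a_j,c)<G(a_j,b_j)$. If it does so for some $t>j$, then $G(a_t,c)\le G(a_t,b_t)\le G(a_t,b_{j+1})$, and \eqref{eq:monge} gives $G(a_{j+1},c)\le G(a_{j+1},b_{j+1})$. So it suffices to test $c$ in rows $a_j$ and $a_{j+1}$, where these exist. Since $j(c)$ is nondecreasing, the points $(a_{j(c)},c)$ form a chain, and so do the points $(a_{j(c)+1},c)$.
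\end{proof}

The sample itself is evaluated using point-line duality.

\begin{lemma}\label{lem:table}
$G$ can be evaluated at any $q$ grid points in $O(N\log q+q^7)$ time.
\end{lemma}
\begin{proof}
Fix a term and merge the breakpoint values of $\ell_i$ and $\rho_i$. Call each such value, and each open interval between consecutive values, a \emph{layer}. The preimage of a layer under either function is an interval on which that function is affine. The set where $\min\{\ell_i(a),\rho_i(b)\}$ lies in a given layer is a disjoint union of three axis-parallel rectangles, possibly empty: only $\ell_i(a)$ lies in the layer, only $\rho_i(b)$ does, or both do. The minimum is affine on the first two. On the third it is constant if the layer is a single value. Otherwise it is affine on each side of the line $\ell_i(a)=\rho_i(b)$, which is parallel to neither axis.

In $O(N)$ time we thus write the sum in \eqref{eq:G} as a sum of $O(N)$ affine functions, each restricted to a region. A region is a rectangle, possibly intersected with a half-plane, and each of its sides is open or closed.

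Locate the four sides of each rectangle among the coordinates of the $q$ points, with $O(q)$ outcomes each. Locate the dual point of the remaining line in the arrangement of the $q$ lines dual to the points, with $O(q^2)$ outcomes. The slab method \cite{dl} does this in $O(\log q)$ time after $O(q^3\log q)$ preprocessing. The regions fall into $O(q^6)$ classes, and regions in one class contain the same query points. Add up the affine functions in each class, and test one representative of each class against all $q$ points.
\end{proof}

\begin{lemma}\label{lem:many}
We can compute $\beta$ on any $r\le m^{1/21}$ rows in $O(N\log m)$ expected time.
\end{lemma}
\begin{proof}
Assume $m\ge2$ and let $R=\lceil m^{1/21}\rceil$. Lemma~\ref{lem:table} evaluates these rows on any $R^2$ columns in $O(N\log m+R^{21})=O(N\log m)$ time. Start with $C=B$, and apply Lemma~\ref{lem:filter} twenty-one times with $R^2$ samples. Each application gives $\mathbb E|C'|\le R+\mathbb E|C|/R$, so finally $\mathbb E|C|\le2R+1$. Evaluate the remaining columns in batches of $R^2$. The expected number of batches is $O(1)$.
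\end{proof}

\begin{theorem}\label{thm:rand}
UC2M can be solved in $O(n\log k)$ expected time.
\end{theorem}
\begin{proof}
For $k\le\sqrt n$ use Theorem~\ref{thm:det}. Otherwise use step $\lceil m_d^{20/21}\rceil$ while $m_d$ exceeds a large constant, so that $m_{d+1}\le m_d^{21/22}$. An instance of width $m\le m_d$ has at most $m^{1/21}$ pivots. By Lemma~\ref{lem:many} and \eqref{eq:size}, a round takes $O(n\log m_d)$ expected time. These bounds decrease geometrically, and their sum is $O(n\log n)=O(n\log k)$.
\end{proof}

\subsection{Data structure for presorted input}

To reach linear time, we must evaluate a staircase without reading every breakpoint. As in \cite[Lemma 6]{svx}, one could sort the thresholds $\theta_i(x)$ of each column and store suffix sums, but that sort is too expensive. We rank only logarithmically many thresholds per term, and repair the resulting error at query time.

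\begin{lemma}\label{lem:ds}
Let $L=\lceil\log m\rceil$. After $O(N+KL^2)$ preprocessing, $G$ can be evaluated on any staircase in $O(N/L+(m+K)L)$ time.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:switch} gives the switching times. We compute the last sum in \eqref{eq:stair}. The other sum is handled by exchanging rows with columns and reversing time, which only swaps strict and weak inequalities.

For a breakpoint $x$ of $\rho_i$, let $\delta_{i,x}$ be the affine piece starting at $x$ minus the preceding piece. The piece before the first breakpoint is zero, and the piece at the last one is constant. The required sum is $\Lambda_t(b_t)$, where $\Lambda_t$ is the affine function
\[
\Lambda_t=\sum_{i:\tau_i>t}\ \sum_{x:e(x)\le t}\delta_{i,x}.
\]
It changes in two ways. At time $\tau_i>1$ we subtract the piece of $\rho_i$ used at time $\tau_i-1$, found by binary search. At time $e(x)$ we add, by \eqref{eq:theta},
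\[
W_x=\sum\{\delta_{i,x}: x\text{ is a breakpoint of }\rho_i,\ a_{e(x)}<\theta_i(x)\}.
\]
It remains to find all $W_x$.

During preprocessing, divide the $n_i$ breakpoints of $\rho_i$ into at most $L$ consecutive groups of size at most $\lceil n_i/L\rceil$. For a group with first element $x_0$, \emph{label} all its members with the number of rows smaller than $\theta_i(x_0)$. The binary searches for the labels cost $O(KL^2)$. Radix sort all breakpoints by column and label, combine equal labels, and store suffix sums of the $\delta_{i,x}$ in each column. This costs $O(N)$.

At query time, one binary search per column gives the version of $W_x$ in which each $\theta_i(x)$ is replaced by $\theta_i(x_0)\ge\theta_i(x)$. A pair $(i,x)$ is wrongly included exactly when $\theta_i(x)\le a_{e(x)}<\theta_i(x_0)$. Since $a_{e(x_0)}\le a_{e(x)}$, this implies $e(x_0)<\tau_i\le e(x)$. So all wrong pairs of term $i$ lie in a single group, the one containing its last breakpoint entered before time $\tau_i$. Scan this group and subtract them. The scans cost $O(N/L+K)$ in total.
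\end{proof}

\begin{lemma}\label{lem:sortedrows}
We can compute $\beta$ on all rows in $O(N+(m+K)\log^2m)$ time, and on any $r\le m/\log^4m$ rows in $O(N+K\log^2m)$ expected time.
\end{lemma}
\begin{proof}
For the first claim we use the standard bisection of the rows \cite{smawk}. For decreasing $j$, process the rows whose index is an odd multiple of $2^j$. Search each one only between the values of $\beta$ on its nearest processed neighbors. The entries searched for one $j$ form a chain, so $O(\log m)$ queries to Lemma~\ref{lem:ds} suffice.

For the second claim, note that an instance can be restricted to any subgrid $A'\times B'$ in $O(N)$ time. Replace each breakpoint by its predecessor and successor in $A'$ or $B'$, and interpolate. This at most doubles the number of breakpoints and preserves all values on the subgrid. Now sample $\lceil m/\log^2m\rceil$ columns, restrict to them and the $r$ rows, and apply the first claim. Lemma~\ref{lem:filter} leaves $O(m/\log^2m)$ columns in expectation. Restrict to these and the $r$ rows, and apply the first claim again.
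\end{proof}

\begin{theorem}\label{thm:sorted}
On presorted input, UC2M and the MAE split problem can be solved in $O(n+k\log^2k)$ expected time.
\end{theorem}
\begin{proof}
Run two rounds with step $\lceil\log^4m_d\rceil$. An instance of width $m\le m_d$ has at most $m/\log^4m$ pivots. By Lemma~\ref{lem:sortedrows} and \eqref{eq:size}, each round takes $O(n+k\log^2n)$ expected time. The remaining width is $O((\log\log n)^4)$, so brute force costs $O(k(\log\log n)^8)=O(k\log^2n)$.
\end{proof}

\section{Algorithm for the MAE split}

Two obstacles separate the preceding results from a deterministic $O(n\log k)$ bound for MAE. For large $k$, Theorem~\ref{thm:rand} uses randomness. For small $k$, we cannot afford to sort the categories. We overcome the first using the integer slopes of $f_{Y_i}$, and the second using its convexity. In this section $f_i=f_{Y_i}$, so $\ell_i$ and $\rho_i$ are convex and their slopes are integers of absolute value at most $|Y_i|$.

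\subsection{Many categories}

\begin{lemma}\label{lem:large}
The MAE split problem can be solved deterministically in $O(n\log n)$ time.
\end{lemma}
\begin{proof}
Sort the data and run the rounds of Theorem~\ref{thm:det}. A round costs $O(n)$ apart from switching times. Each cut has at most two pivots, so all its staircases can be chosen to consist of $O(1)$ straight runs. It therefore suffices to find, in $O(n)$ total time, the switching times for one such staircase in every current instance. Column cuts are row cuts for the negated data and are treated identically.

We preprocess once. Consider maximal affine pieces $\ell_i(a)=\alpha-pa$ and $\rho_i(b)=\alpha'+p'b$ whose closed ranges of values meet. Record the line $pa+p'b=\gamma$, where $\gamma=\alpha-\alpha'$. Each value lies in the ranges of at most two pieces of either function, and of two intersecting ranges one contains the lower end of the other. So category $i$ has $O(|Y_i|)$ lines. Sort all $O(n)$ lines by $(p,p',\gamma)$ and store their ranks.

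Given the staircases, test term $i$ at the ends of the runs in its instance. Either its status never changes, or it changes within one run. In the latter case, the first real point of that run at which it is left satisfies $\ell_i(a)=\rho_i(b)$, and the function of the moving coordinate is not constant just before this point. Hence the point lies on a recorded line that is not parallel to the run. Scanning the pieces and lines of category $i$ finds the run, the point and the line in $O(|Y_i|)$ time.

Radix sort these crossing points, for all instances together, by run and by rank of the line. This takes $O(n)$ time. For a fixed run and fixed $(p,p')$, the order by $\gamma$ is the order along the run. For each $p$, merge the nonempty lists one after another in decreasing order of $p'$. Then merge the results in decreasing order of $p$. A point takes part in at most $p+p'+2\le2|Y_i|+2$ merges. Each category supplies at most one point, so all merges cost $O(n)$. A final merge with the grid points of each run gives the switching times.
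\end{proof}

\subsection{Few categories}

For small $k$ we sort only where the recursion looks, following the deferred data structures of Karp, Motwani and Raghavan \cite{kmr}.

\begin{lemma}\label{lem:small}
The MAE split problem can be solved deterministically in $O(n\log k+k^2\log^2n)$ time.
\end{lemma}
\begin{proof}
Find a median data point $c_i$ of each category, and $f_i(c_i)$, by linear-time selection \cite{bfprt}.

\emph{The search tree.} Consider the binary search tree on the data in which the key of a node is a median of the points in its subtree. All copies of the key stay at the node, and the smaller and larger points go to the children. A subtree at depth $j$ has at most $n/2^j$ points. We build a node only on its first visit, in time linear in $k$ and the number of points in its subtree. The node stores, for each category, the number and sum of these points that are at most the key. While descending, we therefore know the values and right derivatives of all $\ell_i,\rho_i$ at the current key, in $O(k)$ time per step.

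Given a closed interval $J$, a \emph{search} finds one of the following targets $x^*\in J$ and evaluates all $\ell_i,\rho_i$ there:
\begin{enumerate}
\item a given point;
\item the first point with $\rho_i(x)\ge h$, or with $\ell_i(x)\le h$, when one is known to exist;
\item the smallest minimizer of a given sum of some of the $\ell_i$ and $\rho_i$.
\end{enumerate}
At a key $x$ we can decide whether $x^*\le x$ in $O(k)$ time. For the third kind, this holds exactly when $x\ge\max J$, or $x\in J$ and the right derivative of the convex sum is nonnegative. We go to the smaller child if $x^*\le x$, and to the larger one otherwise. The descent ends at a gap between consecutive keys, where all functions are known and affine, and there we solve for $x^*$. Apart from building nodes, a search costs $O(k\log n)$.

\emph{The recursion.} We minimize $G$ over real boxes $I\times J$, starting with the square spanned by the data. Inequality \eqref{eq:monge} and Lemma~\ref{lem:cut} hold for such boxes, both for rows and for columns. A round cuts each box at the row given by the key of least depth in the interior of $I$, if there is one. A search for the midpoint of $I$ finds this key. The round then cuts the resulting boxes by columns in the same way.

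To minimize a row or column of a box with $K$ undecided terms, find and sort the $K$ points where they change status. Between consecutive points, $G$ is a constant plus a sum of some $\ell_i$ and $\rho_i$, so one search of the third kind minimizes it. On a box with no undecided term, $G$ is such a function of $a$ plus such a function of $b$. We solve that box immediately by two searches.

At most $k$ boxes survive a round, and each term is undecided in at most one. So a round uses $O(k)$ searches and $O(k^2)$ other work. After $d$ rounds, no side of a surviving box has a key of depth less than $d$ in its interior. This follows by induction, since any two keys of the same depth have a key of smaller depth between them. After $O(\log n)$ rounds the interiors contain no data. Then $G$ is concave on each box, and we test its four vertices. Apart from building nodes, the total time is $O(k^2\log^2n)$.

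\emph{The cost of the tree.} Fix a depth $j$. The first $j$ rounds make $O(kj)$ searches, each visiting at most one node of depth $j$. Every later target lies in one of the at most $2k$ sides that survive round $j$. All targets in such a side, except possibly its smallest point, follow the same path down to depth $j$. Hence only $O(k(j+1))$ nodes of depth $j$ are ever built. Their subtrees are disjoint, so the total size of the subtrees of all built nodes is
\[
O\Bigl(\sum_{j\ge0}\min\{n,\ k(j+1)\,n/2^j\}\Bigr)=O(n\log k).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:mae}
The MAE split problem on $k$ categories and $n$ unsorted data points can be solved deterministically in $O(n\log k)$ time. For all $2\le k\le n$ this is optimal in the algebraic computation tree model, even among Las Vegas algorithms.
\end{theorem}
\begin{proof}
If $k\le n^{1/3}$, use Lemma~\ref{lem:small}, where $k^2\log^2n=O(n)$. Otherwise use Lemma~\ref{lem:large}, where $\log n=O(\log k)$. Optimality is Theorem~\ref{thm:lower}(a).
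\end{proof}

\begin{thebibliography}{99}
\bibitem{smawk} A. Aggarwal, M. Klawe, S. Moran, P. Shor and R. Wilber. Geometric applications of a matrix-searching algorithm. \emph{Algorithmica} 2:195--208, 1987.
\bibitem{benor} M. Ben-Or. Lower bounds for algebraic computation trees. In \emph{STOC}, 80--86, 1983.
\bibitem{bfprt} M. Blum, R. Floyd, V. Pratt, R. Rivest and R. Tarjan. Time bounds for selection. \emph{J. Comput. Syst. Sci.} 7:448--461, 1973.
\bibitem{cart} L. Breiman, J. Friedman, R. Olshen and C. Stone. \emph{Classification and Regression Trees}. Wadsworth, 1984.
\bibitem{clarkson} K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM} 42:488--499, 1995.
\bibitem{dl} D. Dobkin and R. Lipton. Multidimensional searching problems. \emph{SIAM J. Comput.} 5:181--186, 1976.
\bibitem{gronlund} A. Gr{\o}nlund, K. G. Larsen, A. Mathiasen, J. S. Nielsen, S. Schneider and M. Song. Fast exact $k$-means, $k$-medians and Bregman divergence clustering in 1D. arXiv:1701.07204, 2017.
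\bibitem{ht} R. Hassin and A. Tamir. Improved complexity bounds for location problems on the real line. \emph{Oper. Res. Lett.} 10:395--402, 1991.
\bibitem{kmr} R. Karp, R. Motwani and P. Raghavan. Deferred data structuring. \emph{SIAM J. Comput.} 17:883--902, 1988.
\bibitem{rv} R. Raman and U. Vishkin. Optimal randomized parallel algorithms for computing the row maxima of a totally monotone matrix. In \emph{SODA}, 1994.
\bibitem{svx} K. Sornat, V. Vassilevska Williams and Y. Xu. Near-tight algorithms for the Chamberlin--Courant and Thiele voting rules. In \emph{IJCAI}, 2022. Full version: arXiv:2212.14173.
\bibitem{yu} P. Yu, Y. Chen, C. Xu, A. Bifet and J. Read. Binary split categorical feature with mean absolute error criteria in CART. arXiv:2511.08470, 2025.
\end{thebibliography}

\end{document}
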